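# Motion Control by Sequential Scanning in Functional Connectivity Studies: Minimax Risk and Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Head motion biases functional connectivity, and discarding children who move biases the sample. We ask what can be achieved with $B$ blocks of scanner time if the length of each scan is decided as data arrive. Throughout, the children's potential records are i.i.d. and are not altered by these decisions. Suppose that connectivity lies in $[-1,1]$ and that the mean artifact in block $t$, given the motion path, is bounded by a known function $a_t$ of the motion so far. For every law of motion, the minimax error for mean zero-motion connectivity over all adaptive protocols is then, up to universal constants, $E\min_{t\ge0}\max\{a_t,\sqrt{t/B}\}$, where $a_0=1$. No unconfoundedness, additivity or stationarity of motion is required. One explicit protocol attains this error for all motion laws and gives finite-sample simultaneous confidence intervals. If motion has $K$ grades and the bound is unknown but monotone, the loss is at most a factor of order $K^{3/2}(\log B)^2$. We also derive an efficiency bound over all protocols for pathwise differentiable parameters. We attain it for smooth functions of means of bounded variables observed at a stopping time $N$ with $E\sqrt N<\infty$. Finally, in any convex model with finite-valued blocks and a bounded parameter, applying one randomized stopping rule independently to each child is minimax at confidence level 3/4, up to a universal constant.

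## 1. Introduction

Resting-state fMRI studies of children face two opposing biases. Head motion distorts the correlations that define functional connectivity, so scans with much motion are discarded. But the children who move are not a random sample, particularly in studies of autism spectrum disorder (ASD; Nebel et al., 2022). In the data of Ran et al. (2024), 34 of 132 autistic children passed quality control, against 126 of 245 other children.

Ran et al. (2024) call the group difference at zero motion the ideal estimand, and observe that it is not identified. Their MoCo estimand instead standardizes both groups to a tolerable distribution of motion. Recovering the motion-free contrast from it relies on three conditions: overlap in motion across symptom levels, artifacts that do not interact with diagnosis or symptoms, and no unmeasured common cause of motion and connectivity. The last is doubtful, since Mejia et al. (2026) attribute most of the cross-sectional association between motion and connectivity to a stable trait. Wang et al. (2026) move flexible adjustment to the level of the time series. These methods all take the scans as given.

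Scan length, however, can be chosen. Motion can be monitored in real time, and a child can be scanned until enough usable data have accrued (Dosenbach et al., 2017). The difficulty is cost, because a few children may absorb most of the scanner time, and giving up on them at a fixed limit restores the selection bias.

Our objective is to find the best accuracy attainable with a given amount of scanner time, over all adaptive protocols and all estimators. We obtain (i) the minimax risk for the zero-motion estimand under a bound on the artifact, for every law of motion; (ii) an efficiency bound for regular parameters, which is attained for bounded outcomes under a square-root moment condition on the waiting time; and (iii) the minimax risk in any convex model with finite-valued blocks. Results (i) and (iii) hold up to universal constants at finite budgets, and (ii) gives the exact asymptotic constant.

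Subsampling hard-to-measure units goes back to Neyman (1938) and Hansen and Hurwitz (1946). Gilbert et al. (2014) optimize two-phase designs for semiparametric estimators, and Armstrong (2022) bounds all adaptive designs that make one decision per unit. In Monte Carlo simulation, Rhee and Glynn (2015) and Kahalé (2020) optimize a random truncation that is independent of the sample path. Inverse square-root sampling probabilities, with an accompanying factor of two, appear in the data-purchasing mechanism of Abernethy et al. (2015). We use these ideas. What is new, to our knowledge, is optimality when the number of phases is unlimited, stopping may depend on all data seen, and the target need not be observable at any finite time. Result (iii) extends the modulus theory of Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) to this setting.

## 2. Methods

*Notation.* Scanner time is divided into blocks of unit cost. Each child has a potential record $(L_1,L_2,\dots)$ of Euclidean variables, where $L_t$ is what block $t$ would show. It contains a motion measure $M_t$ and a connectivity measurement $Y_t$. The first block also contains diagnosis $A$ and covariates $X$. Recruitment and set-up costs can be represented by empty blocks. Let $\mathcal F_t=\sigma(L_1,\dots,L_t)$, with $\mathcal F_0$ trivial, and let $M=(M_1,M_2,\dots)$.

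A *protocol* with integer budget $B$ has at most $B$ rounds. In each round it selects a child, new or previously scanned, and observes that child's next block. It may use all earlier observations and independent randomization. We assume throughout:

**(A1)** *Stable records.* The children's records and latent variables are i.i.d. with law $P$ and do not depend on the protocol.

### 2.1 Defining the target parameter

Let $Y^*$ be a child's motion-free connectivity, and let $\theta=E(Y^*)$. If children are drawn from one diagnosis group, with $X$ following a reference distribution, then $\theta$ is the counterfactual version of the ideal estimand of Ran et al. (2024). A group difference is estimated by dividing the budget between the groups.

**(A2)** *Bounded mean artifact.* $|Y^*|\le1$, $|Y_t|\le1$, and $|E(Y_t-Y^*\mid M)|\le a_t$ for all $t\ge1$, where $a_t\in[0,\infty]$ is a given function of $(M_1,\dots,M_t)$.

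We set $Y_0=0$ and $a_0=1$, so that the inequality also holds at $t=0$. For example, $a_t$ may be proportional to a power of framewise displacement. Alternatively, $a_t$ may drop to zero once five minutes of usable data have accrued, with $Y_t$ computed from those data.

Assumption (A2) leaves the joint law of $Y^*$ and $M$ unrestricted. Artifacts may differ between children, and motion and noise may be serially dependent. For $b>0$ define
$$
e_b=\min_{t\ge0}\max\{a_t,\sqrt{t/b}\},\qquad \varepsilon(b)=E(e_b).
$$
The function $\varepsilon$ depends on $P$ only through the law of motion. It is nonincreasing, and $\sqrt b\,\varepsilon(b)$ is nondecreasing.

### 2.2 Minimax estimation and simultaneous inference

Fix an integer $b$ with $1\le b\le B/4$. The *square-root protocol* enrolls children one at a time, for as long as at most $B-b$ blocks have been spent. It treats each child as follows.

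1. Draw an independent cap $R$ with $P(R\ge t)=t^{-1/2}$ for $t=1,2,\dots$.
2. Scan through block $\min(N,R)$, where $N$ is the first $t\ge1$ with $\min_{0\le s\le t}a_s\le\sqrt{t/b}$.
3. Record $\Gamma=\sqrt N\,1(N\le R)\,Y_{t^*}$, where $t^*$ is the first minimizer of $a_s$ over $0\le s\le N$.

The estimator $\hat\theta$ is the average of $\Gamma$ over the $n$ children enrolled. Thus the quality threshold relaxes as a scan proceeds, some scans are abandoned at random, and children who finish late receive more weight. The protocol does not use the law of motion.

**Theorem 1** (Minimax risk). *Assume (A1) and (A2).*

*(i) The square-root protocol uses at most $B$ blocks, and $E|\hat\theta-\theta|\le10\,\varepsilon(b)$. If (A2) holds with the same $a_t$ for $J$ connections, then with probability at least $1-(2J+1)e^{-B/b}$ all $J$ errors are at most*
$$r_n=\frac{7B}{n\sqrt b}.$$
*Moreover, $E(r_n)\le125\,\varepsilon(b)$.*

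*(ii) Fix any law of motion and any $b\ge1$. Every protocol and estimator $\tilde\theta$ satisfy*
$$
\sup_P E|\tilde\theta-\theta|\ge\frac{\varepsilon(B)}7,\qquad
\sup_P P\Big\{|\tilde\theta-\theta|\ge\frac{\varepsilon(b)}3\Big\}\ge\frac{e^{-B/b}}4,
$$
*where $P$ ranges over laws that satisfy (A2) and have the given law of motion. This holds even if every child's entire motion path is revealed in advance at no cost.*

*(iii) Suppose that the $M_t$ are i.i.d. given a trait $U$, and that $a_t=a(M_t)$. Reveal $U$ in place of the motion path. The bounds in (ii) then hold with $P$ further restricted so that the pairs $(M_t,Y_t)$ are i.i.d. given $U$ and (A2) holds conditionally on $U$.*

The proof is in Supplement Section S2. For $B\ge4$, taking $b=\lfloor B/4\rfloor$ places the minimax absolute error between $\varepsilon(B)/7$ and $27\,\varepsilon(B)$. Since $\varepsilon(B)\to E(\inf_ta_t)$, uniformly consistent estimation is possible exactly when $\inf_ta_t=0$ almost surely. This condition takes the place of overlap between children.

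*Remark.* If no child can be scanned for more than $T$ blocks, set $a_t=\infty$ for $t>T$. Then $N$ and $t^*$ are known by block $T$, and later blocks can be charged without being acquired. Theorem 1 therefore covers a maximum scan length.

The next result removes the need to know the size of the artifact.

**Theorem 2** (Unknown artifact bound). *Suppose that motion is recorded in grades $1,\dots,K$, and let $B\ge3$. There are a protocol and an estimator, depending only on $B$ and $K$, with the following property. Whenever (A1) and (A2) hold with $a_t=a(M_t)$ for a nondecreasing function $a$,*
$$E|\hat\theta-\theta|\le C\,K^{3/2}(\log B)^2\,\varepsilon(B),$$
*where $C$ is universal and $\varepsilon$ is computed from $a$.*

The construction and proof are in Section S3. When $K$ is of order $\log B$, the loss relative to Theorem 1 is polylogarithmic.

### 2.3 Efficiency theory

We now turn to exact constants for regular parameters. An example is the standardized group difference in the connectivity that each child would yield if scanned until passing quality control. Assumption (A2) is not used here.

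Let $L_0^2$ be the space of mean-zero, square-integrable, $\mathcal F_\infty$-measurable variables. For $h\in L_0^2$ write $h_t=E(h\mid\mathcal F_t)$. The *information per block* in the direction $h$ is
$$I(h)=\sup_{\tau:\,0<E\tau<\infty}\frac{E(h_\tau^2)}{E\tau},$$
where $\tau$ ranges over stopping times. Then $\sqrt I$ is a norm, and $I(h)\le E(h^2)$. For $\varphi\in L_0^2$ define
$$
\rho(\lambda)=\inf_{\tau\ge0}E\{(\varphi-\varphi_\tau)^2+\lambda\tau\},\qquad
\Psi(\varphi)=\frac12\int_0^\infty\frac{\rho(s^2)}{s^2}\,ds .
$$
Here $\rho(\lambda)$ is the least expected loss in predicting one child's $\varphi$ when each block has price $\lambda$.

A *schedule* is a finite, nonnegative, nonincreasing process $(S_t)_{t\ge1}$ with $S_1>0$ and $S_t$ measurable with respect to $\mathcal F_{t-1}$. Under it, a child reaches block $t$ with probability $S_t/S_1$. With $D_t=\varphi_t-\varphi_{t-1}$ and $0/0=0$, put
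$$v(S)=E\sum_t D_t^2/S_t,\qquad c(S)=E\sum_t S_t .$$
Their product is the variance times the mean cost of the augmented inverse probability weighted estimator (Robins et al., 1995).

Let $\mathcal H$ be a nonzero linear space of bounded elements of $L_0^2$, representing the perturbations that a model allows. Write $dP_{u,h}=(1+uh)\,dP$.

**(B1)** *Pathwise differentiability.* For a linear map $\dot\theta$ on $\mathcal H$, $\theta(P_{u,h})=\theta(P)+u\dot\theta(h)+o(u)$ for each $h\in\mathcal H$.

A *gradient* is any $\varphi\in L_0^2$ with $\dot\theta(h)=E(\varphi h)$ on $\mathcal H$. Let $V=\sup_{h\in\mathcal H,\,h\ne0}\dot\theta(h)^2/I(h)$, which may be infinite.

**Theorem 3** (Efficiency bound). *(i) For nonzero $\varphi\in L_0^2$,*
$$\Psi(\varphi)^2=\min_S v(S)c(S)=\sup_h\frac{\{E(\varphi h)\}^2}{I(h)},$$
*where the supremum is over bounded nonzero $h\in L_0^2$.*

*(ii) Under (A1) and (B1), every sequence of protocols and estimators $\tilde\theta_B$ satisfies*
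$$
\sup_{h\in\mathcal H}\ \liminf_{k\to\infty}\ \liminf_{B\to\infty}\ \sup_{|u|\le k/\sqrt B}E_{u,h}\min\big[B\{\tilde\theta_B-\theta(P_{u,h})\}^2,\,k^3\big]\ge V .
$$

*(iii) Under (B1), $V$ is the infimum of $\Psi(\varphi)^2$ over gradients. The infimum is attained when $V<\infty$.*

The proof is in Section S4. In the nonparametric model the gradient is unique, so $V=\Psi(\varphi)^2$.

The optimal schedule $S^*$ has a simple description. Draw $s$ uniformly from $(0,S_1^*)$ for each child, and follow the optimal stopping rule at price $s^2$. The process $(S_t^*)^2$ is a running minimum of Gittins indices, the prevailing charge of Weber (1992). Solving a monotone control problem through nested stopping problems is the method of Bank and El Karoui (2004).

**Corollary 1** (Square-root law). *Let $\varphi\in L_0^2$ be $\mathcal F_N$-measurable for a finite stopping time $N\ge1$. If $\sigma_-^2\le\operatorname{Var}(\varphi\mid\mathcal F_t)\le\sigma_+^2$ on $\{t<N\}$ for all $t\ge0$, then*
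$$\sigma_-E\sqrt N\le\Psi(\varphi)\le\sqrt2\,\sigma_+E\sqrt N .$$
*Neither constant can be improved.*

See Section S5 for the proof. When $0<\sigma_-\le\sigma_+<\infty$, the nonparametric bound is finite exactly when $E\sqrt N<\infty$. Scanning every child to completion has finite mean cost only when $EN<\infty$.

### 2.4 Inference

The optimal schedule depends on $P$. It can be learned at no asymptotic cost under the following conditions.

**(C1)** *Smooth target.* $\theta=g(EO)$, where $O$ is a bounded vector determined by the record up to a given stopping time $N\ge1$. The function $g$ is twice continuously differentiable near $EO$, and $\varphi=\nabla g(EO)^\top(O-EO)\ne0$.

**(C2)** *Waiting time.* $E\sqrt N<\infty$.

For a group difference standardized over a finite-valued $X$ with no empty cells, $O$ lists the indicators of the $(A,X)$ cells and their products with the outcome.

**Theorem 4** (Attainment). *There is a sequence of protocols and estimators, not depending on $P$, such that under (A1), (C1) and (C2),*
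$$\sqrt B\,\{\hat\theta_B-\theta(P_B)\}\Rightarrow N\{0,\Psi(\varphi)^2\}$$
*under $P_B=P_{u_B,h}$, for every bounded $h\in L_0^2$ and every $u_B=O(B^{-1/2})$.*

The proof is in Section S6. It assumes no smoothness of any regression function and no rate for estimating one.

### 2.5 Other models for motion and connectivity

An investigator may prefer other assumptions to (A2). Restrictions on each child's own law, with an arbitrary population mixture, give a convex model in which a population mean is a linear parameter.

Suppose that each $L_t$ takes finitely many values. Let $\mathcal K$ be a nonempty convex set of pairs $(P,\theta)$, where $P$ is a law of $(L_1,\dots,L_B)$ and $|\theta|\le1$. Let $H_\tau^2(P,P')=\sum(\sqrt p-\sqrt{p'})^2$, summed over the atoms of $\mathcal F_\tau$. Define $\omega(B)$ as the supremum of $\theta'-\theta$ over pairs of elements of $\mathcal K$ such that
$$
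B\,H_\tau^2(P,P')\le E_P\tau+E_{P'}\tau\quad\text{for all stopping times }1\le\tau\le B. \tag{1}
$$
Let $\mathcal R(B)$ be the infimum of the $x$ for which some protocol and estimator have $P(|\tilde\theta-\theta|>x)\le1/4$ throughout $\mathcal K$.

**Theorem 5** (Convex models). *Under (A1) and the conditions above,*
$$\omega(B)/14\le\mathcal R(B)\le75\,\omega(B).$$
*The upper bound is achieved by applying one randomized stopping rule independently to a fixed number of children, halting if the budget runs out.*

The proof is in Section S7. Recalling children, or using one child's data to decide about another, thus improves the worst-case error by at most a constant factor.

## 3. Comparison of scanning protocols

We compare protocols analytically in a population where some children are rarely still. Let $P(U\le u)=u^\alpha$ on $[0,1]$, with $\alpha>0$. Given $U$, let the $a_t$ be i.i.d. with $P(a_t\le x\mid U)=Ux^\kappa$ for $0\le x<1$, and with the remaining mass at 1. Here $\kappa\ge0$. The case $\kappa=0$ means that a block is free of artifact with probability $U$.

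**Corollary 2** (Rates). *Under (A1), (A2) and this law of motion, the worst-case absolute errors are as follows, up to constants depending on $(\alpha,\kappa)$.*

| Protocol | Error |
|---|---|
| Any common scan length, any estimator | at least $B^{-\alpha/(1+2\alpha)}$ |
| Scan to the first artifact-free block or a common cap, any estimator ($\kappa=0$, $\alpha<1$) | at least $B^{-\alpha/(1+\alpha)}$ |
| Square-root protocol with $b=\lfloor B/4\rfloor$, which is minimax | $B^{-\min\{\alpha,\,1/(2+\kappa)\}}$ |

*The last entry has an additional factor $\log B$ when $\alpha=1/(2+\kappa)$.*

The proof is in Section S8. Fixed-length scanning loses a power of $B$ whenever $\alpha\kappa<1$. For $\kappa=0$ and $\alpha=3/4$, the three exponents are $3/10$, $3/7$ and $1/2$.

## 4. Discussion

Under (A2), motion artifacts and selection can be controlled together by design. A minimax protocol needs only a quality threshold that relaxes with scan time and a randomized decision to give up. Because the abandonment probabilities are known, no model for missingness is needed.

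The results are prospective and do not repair scans already collected. Assumption (A1) excludes effects of the protocol on the child. Assumption (A2) fails if connectivity drifts during a long scan, for instance through sleep, by more than $a_t$ allows. The intervals of Theorem 1 require the artifact bound, and their constants are conservative. We have not determined the smallest possible loss in Theorem 2, and Theorem 4 attains only the nonparametric bound. Performance at realistic budgets remains to be studied numerically.

# Supplementary Materials

## S1. Two lemmas

In the first lemma, the protocol may be told one extra variable per child at no cost. That variable is then included in $\mathcal F_0$. Let $T_i$ be the number of blocks taken from child $i$.

**Lemma S1.** *(a) Let $Z_t$ be adapted and bounded for $t\le B$, with $Z_0=0$. Let $k\ge0$. If $EZ_\tau\le kE\tau$ for all stopping times $\tau\le B$, then $E\sum_iZ_{i,T_i}\le kB$.*

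*(b) Let $P'$ have density $\Lambda_t$ with respect to $P$ on $\mathcal F_t$, with $\Lambda_0=1$ and $\log\Lambda_t$ bounded for $t\le B$. The likelihood ratio of the observed data is $\prod_i\Lambda_{i,T_i}$. If $E'\log\Lambda_\tau\le kE'\tau$ for all $\tau\le B$, the Kullback–Leibler divergence of the observed data is at most $kB$.*

*Proof.* Fix the randomization and the complete data of all children other than $i$. Whether block $t$ of child $i$ is taken is then determined by that child's $\mathcal F_{t-1}$. So $T_i$ is a stopping time, and $EZ_{i,T_i}\le kET_i$. Summing and using $\sum_iT_i\le B$ proves (a).

By independence, each round draws a block from its conditional law given the selected child's past. The likelihood factors $\Lambda_t/\Lambda_{t-1}$ therefore telescope within each child. The last claim is (a) applied under $P'$. ∎

**Lemma S2.** *Let $0<b\le B/4$ be real numbers. Let $(\Gamma_i,C_i)$ be i.i.d. with $1\le C_i\le b$, $|\Gamma_i|\le\sqrt b$ and $E\Gamma_i^2\le EC_i=\bar c$. Put $\mu=E\Gamma_i$ and $n=\min\{k:\sum_{i\le k}C_i>B-b\}$. Then $\sum_{i\le n}C_i\le B$, and*
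$$
(En^{-2})^{1/2}\le\frac{6.3\,\bar c}{B},\qquad E\Big|\frac1n\sum_{i\le n}\Gamma_i-\mu\Big|\le\frac{6.3\,\bar c}{\sqrt B}.
$$
*Outside an event of probability at most $e^{-B/b}$, $n\bar c\le3.2B$. Outside a further event of probability at most $2e^{-B/b}$, $|\sum_{i\le n}(\Gamma_i-\mu)|\le3.4B/\sqrt b$.*

*Proof.* The cost bound is immediate. Chernoff's bound for the variables $4C_i/B\in[0,1]$ gives $P(n\le k)\le(qk)^3$, where $q=4e\bar c/(3B)$. Hence
$$En^{-2}\le\int_0^\infty2y\min\{1,(q/y)^3\}\,dy=3q^2.$$
Wald's identities give $E\{\sum_{i\le n}(\Gamma_i-\mu)\}^2\le\bar c\,En\le B$. Cauchy–Schwarz then gives the second bound.

We have $e^{-y}\le1-0.63y$ on $[0,1]$ and $e^y\le1+y+0.72y^2$ on $[-1,1]$. Consequently,
$$
\exp\sum_{i\le k}\frac{0.63\bar c-C_i}{b}\qquad\text{and}\qquad
\exp\sum_{i\le k}\Big\{\pm\frac{\Gamma_i-\mu}{\sqrt b}-\frac{0.72\bar c}{b}\Big\}
$$
are supermartingales in $k$. Each of the three exceeds $e^{B/b}$ at $k=n$ with probability at most $e^{-B/b}$. If none does, then $0.63n\bar c\le2B$ and $|\sum_{i\le n}(\Gamma_i-\mu)|\le(B+0.72n\bar c)/\sqrt b$. ∎

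We also use the standard two-point bounds (Tsybakov, 2009, Chapter 2). If two laws have parameters $\pm x$, and the divergence of the observed data is at most $k$, then
$$
\max_\pm E|\tilde\theta-\theta|\ge x(1-\sqrt{k/2}),\qquad
\max_\pm P(|\tilde\theta-\theta|\ge x)\ge e^{-k}/4. \tag{S1}
$$
For $0\le d\le1$, the divergence between random signs with means $\pm d/2$ is $d\operatorname{artanh}(d/2)\le2d^2/3$.

## S2. Proof of Theorem 1

*Part (i).* The condition $\min_{s\le t}a_s\le\sqrt{t/b}$ is equivalent to $e_b\le\sqrt{t/b}$. Thus $N=\lceil be_b^2\rceil$. Since $b^{-1/2}\le e_b\le1$,
$$N\le b,\qquad e_b\le\sqrt{N/b}\le\sqrt2\,e_b .$$
A minimizer in the definition of $e_b$ is at most $be_b^2\le N$, so $a_{t^*}\le e_b$. Now $E\Gamma=EY_{t^*}$, and $t^*$ is a function of $M$. Hence (A2) gives $|E\Gamma-\theta|\le\varepsilon(b)$.

The cost $C=\min(N,R)$ has mean $\bar c=E\sum_{t\le N}t^{-1/2}$, which lies between $E\sqrt N$ and $2E\sqrt N$. Also $|\Gamma|\le\sqrt b$ and $E\Gamma^2\le E\sqrt N\le\bar c$. So Lemma S2 applies, with
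$$\sqrt b\,\varepsilon(b)\le\bar c\le2\sqrt{2b}\,\varepsilon(b).$$
It gives $E|\hat\theta-\theta|\le\varepsilon(b)+6.3\bar c/\sqrt B\le10\,\varepsilon(b)$ and $Er_n\le44.1\,\bar c/\sqrt b\le125\,\varepsilon(b)$. Outside its exceptional events,
$$n|\hat\theta-\theta|\le(3.4B+n\bar c)/\sqrt b\le7B/\sqrt b .$$
The first exceptional event is common to all $J$ connections, and a union bound finishes the proof.

*Part (ii).* Given $M$, let $Y^*=\pm e_b/2$, and let $\xi$ be a random sign with mean $Y^*$. For $t\ge1$, set $Y_t=\xi$ if $a_t<e_b$, and $Y_t=0$ otherwise. Both laws satisfy (A2), and their parameters are $\pm\varepsilon(b)/2$.

If $a_t<e_b$, then $t\ge be_b^2$. Thus $\xi$ can be seen only by spending at least $be_b^2$ on that child, and the decision to do so is independent of $\xi$ given $M$. Seeing $\xi$ contributes divergence at most $2e_b^2/3$. Lemma S1(b) bounds the total divergence by $2B/(3b)$. Apply (S1), taking $b=B$ for the first claim.

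*Part (iii).* Let $d=d(U)$ be the largest $x\in(0,1]$ such that
$$bx^2P\{a(M_1)<x\mid U\}\le1.$$
It exists by left continuity. Put $Y^*=\pm d/2$. Given $(U,M)$, let the $Y_t$ be independent signs with means $Y^*1\{a(M_t)<d\}$. Both laws belong to the restricted model. Given $U$, each block has divergence at most $2/(3b)$. By Wald's identity and Lemma S1, the total is again at most $2B/(3b)$.

If $d<x\le1$, the waiting time $T$ for a block with $a(M_t)<x$ has conditional mean less than $bx^2$. Moreover, $e_b\le(x^2+T/b)^{1/2}$. Jensen's inequality and $x\downarrow d$ give
$$E(e_b\mid U)\le\sqrt2\,d. \tag{S2}$$
This also holds when $d=1$. The two parameters are therefore $\pm Ed/2$, with $Ed/2\ge\varepsilon(b)/(2\sqrt2)$. Both claims follow from (S1). ∎

## S3. Proof of Theorem 2

*Construction.* Put $K'=K(1+\log_2B)$, $B'=B/K'$ and $b=B'/(4\log B)$. Write $\varepsilon=\varepsilon(b)$. Since $\varepsilon\le(4K'\log B)^{1/2}\varepsilon(B)$, it suffices to bound the risk by a constant times $K'\varepsilon$. If $b<1$, then $\varepsilon=1$ and the estimator zero suffices. Assume $b\ge1$.

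Let $T_k$ be the first $t\ge1$ with $M_t\le k$, so that $T_K=1$. Set $T_{K+1}=0$. For $1\le k\le K$ and integers $j\ge0$ with $2^j\le b$, define
$$Z_{kj}=(Y_{T_k}-Y_{T_{k+1}})\,1(2^{j-1}<T_k\le2^j),\qquad\theta_{kj}=EZ_{kj}.$$
There are at most $K'$ pairs $(k,j)$. Give each a separate study arm with budget $B'$. In that arm, scan each child for $\min(T_k,2^j)$ blocks, and enroll while at most $B'-b$ has been spent.

Lemma S2 applies with budget $B'$ and $\Gamma=(2^j/8)^{1/2}Z_{kj}$. With probability at least $1-3K'B^{-4}$, every arm's mean of $Z_{kj}$ is therefore within
$$r_{kj}=\Big(\frac8{2^j}\Big)^{1/2}\frac{3.4B'}{n_{kj}\sqrt b}$$
of $\theta_{kj}$, where $n_{kj}$ is the arm's sample size. Soft-threshold each mean at $r_{kj}$ to obtain $\hat\theta_{kj}$. On the same event,
$$|\hat\theta_{kj}-\theta_{kj}|\le2r_{kj},\qquad|\hat\theta_{kj}|\le|\theta_{kj}|.$$
Let $\hat\theta$ be $\sum\hat\theta_{kj}$, clipped to $[-1,1]$.

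*Analysis.* Put $\tilde a_k=\min\{a(k),1\}$ and $\tilde a_{K+1}=1$. A block of grade at most $k$ has conditional bias at most $2\tilde a_k$. Every $t<T_k$ has $a_t\ge\tilde a_{k+1}$, so
$$e_b\ge\min\{\tilde a_{k+1},\sqrt{T_k/b}\}. \tag{S3}$$
Call $(k,j)$ *inner* if $2^j\le b\tilde a_{k+1}^2$, and *outer* otherwise.

For an outer pair, (S3) gives $\tilde a_{k+1}\le\sqrt2e_b$ on $\{T_k>2^{j-1}\}$. Hence $|\theta_{kj}|\le4\tilde a_{k+1}P(T_k>2^{j-1})\le4\sqrt2\,\varepsilon$.

For an inner pair, (S3) and Markov's inequality give $P(T_k\ge s)\le\varepsilon\sqrt{b/s}$ for $1\le s\le2^j$. The mean cost per child is thus at most $2\varepsilon\sqrt{2^jb}$. Lemma S2 gives $Er_{kj}\le125\,\varepsilon$.

It remains to compare $\theta$ with the sum of the inner $\theta_{kj}$. Let $t_k$ be the largest $2^j$ with $(k,j)$ inner, or zero if there is none. As $k$ increases, $t_k$ is nondecreasing and $T_k$ is nonincreasing. So $\{k:T_k\le t_k\}$ has the form $\{k^*,\dots,K\}$, and the sum of the inner $\theta_{kj}$ telescopes to $EY_{T_{k^*}}$.

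If $k^*>1$, then $T_{k^*-1}\ge b\tilde a_{k^*}^2/2$, and (S3) gives $\tilde a_{k^*}\le\sqrt2e_b$. If $k^*=1$, this inequality holds because every $a_t\ge\tilde a_1$. Hence $|EY_{T_{k^*}}-\theta|\le2\sqrt2\,\varepsilon$.

Adding these bounds gives a constant times $K'\varepsilon$. The exceptional event adds at most $6K'B^{-4}\le6K'\varepsilon$. ∎

## S4. Proof of Theorem 3

### S4.1 The optimal schedule

For a schedule $S$, let $\tau^s=\#\{t:S_t>s\}$, which is a stopping time. We have
$$S_t=\int_0^\infty1(S_t>s)\,ds,\qquad \frac1{S_t}=\int_0^\infty\frac{1(S_t\le s)}{s^2}\,ds,$$
and $E(\varphi-\varphi_\tau)^2=E\sum_{t>\tau}D_t^2$. Therefore
$$
v(S)+c(S)=\int_0^\infty\frac{E\{(\varphi-\varphi_{\tau^s})^2+s^2\tau^s\}}{s^2}\,ds\ge2\Psi(\varphi). \tag{S4}
$$

We construct a schedule with equality. For $\lambda>0$, consider the recursion
$$w_t=\max\{0,\ E(D_t^2-\lambda+w_{t+1}\mid\mathcal F_{t-1})\}.$$
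Solve it backward from $w_{T+1}=0$, and let $T\to\infty$. The solutions increase to a solution $w_t(\lambda)$ that is nonincreasing in $\lambda$ and satisfies $Ew_{t+1}\le E(\varphi-\varphi_t)^2\to0$.

Put $\tau_\lambda=\min\{t\ge0:w_{t+1}(\lambda)=0\}$. The process $\sum_{j\le t}(D_j^2-\lambda)+w_{t+1}$ is a supermartingale, and it is a martingale when stopped at $\tau_\lambda$. Stop it at $\min(\tau,t)$ and let $t\to\infty$. This gives $E\varphi_\tau^2-\lambda E\tau\le w_1$, with equality at $\tau_\lambda$. So $\tau_\lambda$ attains $\rho(\lambda)$. It is nonincreasing in $\lambda$, equals zero for $\lambda>E\varphi^2$, and is positive for small $\lambda$.

Define the schedule
$$S_t^*=\sup\{s\in\mathbb Q_{>0}:\tau_{s^2}\ge t\},\qquad\sup\emptyset=0.$$
Its level time $\tau^s$ is the increasing limit of $\tau_{q^2}$ as rational $q\downarrow s$. The function $\rho$ is concave, hence continuous on $(0,\infty)$. By monotone and dominated convergence, $\tau^s$ attains $\rho(s^2)$. Thus $S^*$ gives equality in (S4).

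Multiplying $S$ by $k$ divides $v$ by $k$ and multiplies $c$ by $k$. It follows that $\min_Sv(S)c(S)=\Psi^2$. When $\Psi<\infty$, it also follows that $v(S^*)=c(S^*)=\Psi$.

### S4.2 Duality

If $\Psi<\infty$, then for $h\in L_0^2$,
$$E\sum_tS_t^*(h_t-h_{t-1})^2=\int_0^\infty Eh_{\tau^s}^2\,ds\le I(h)\,c(S^*).$$
Cauchy–Schwarz applied to $E(\varphi h)=E\sum_tD_t(h_t-h_{t-1})$ gives $\{E(\varphi h)\}^2\le\Psi^2I(h)$.

For the converse, fix $T$ with $\varphi_T\ne0$. Then $\Psi(\varphi_T)<\infty$, and we let $S$ be the optimal schedule for $\varphi_T$. For any stopping time $\tau\le T$ and $x>0$, the process $S_t+x1(t\le\tau)$ is a schedule. Since $S$ minimizes $v+c$,
$$E\sum_{t\le\tau}\frac{D_t^2}{S_t(S_t+x)}\le E\tau .$$
Let $x\downarrow0$. We find that $h=\sum_{t\le T}D_t/S_t$ belongs to $L_0^2$ and has $I(h)\le1$. Also $E(\varphi h)=\Psi(\varphi_T)$.

Because $I(h)\le Eh^2$, we may approximate $h$ in $L^2$ by bounded variables. The supremum in (i) is thus at least $\Psi(\varphi_T)^2$. The function $\sqrt{\rho(\lambda)}$ changes by at most $\|\varphi-\varphi_T\|_2$ when $\varphi$ is replaced by $\varphi_T$. Fatou's lemma gives $\liminf_T\Psi(\varphi_T)\ge\Psi(\varphi)$, which proves (i).

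By (i), every gradient has $\Psi(\varphi)^2\ge V$. If $V<\infty$, the Hahn–Banach theorem extends $\dot\theta$ to $L_0^2$ with $\dot\theta(h)^2\le VI(h)\le VEh^2$. The Riesz representer of this extension is a gradient with $\Psi^2\le V$. This proves (iii).

### S4.3 The lower bound

Fix $h\in\mathcal H$. By Lemma S1(b), the likelihood is $\prod_i(1+uh_{i,T_i})$. One child's score through block $t$ is the $P_{u,h}$-martingale $\ell_t=h_t/(1+uh_t)$. For small $|u|$ and bounded $\tau$,
$$E_{u,h}\ell_\tau^2\le\frac{I(h)\,E_{u,h}\tau}{(1-|u|\,\|h\|_\infty)^2}.$$
The total score is a martingale across rounds, so its variance is the expected sum of its squared increments. Apply Lemma S1(a) with $Z_t=\sum_{j\le t}(\ell_j-\ell_{j-1})^2$. The Fisher information is at most $BI(h)\{1+o(1)\}$, uniformly on $|u|\le k/\sqrt B$.

Use the van Trees inequality (Gill and Levit, 1995) with the squared-cosine prior on this interval, whose information is $\pi^2B/k^2$. For the linear target $\theta(P)+u\dot\theta(h)$, $B$ times the maximal mean squared error is at least
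$$\frac{\dot\theta(h)^2}{I(h)+\pi^2/k^2}+o(1).$$
Projecting an estimator onto the range of this target cannot increase its error, and it bounds the scaled squared error by $4k^2\dot\theta(h)^2$. For large $k$, the inequality therefore holds for the loss truncated at $k^3$. By (B1), replacing the linear target by $\theta(P_{u,h})$ changes the truncated risk by $o(1)$. Let $k\to\infty$ and maximize over $h$. ∎

## S5. Proof of Corollary 1

The schedule $S_t=t^{-1/2}1(t\le N)$ has $c(S)\le2E\sqrt N$. Summation by parts gives
$$
v(S)=E\sum_t\sqrt t\,D_t^2=\sum_{t\ge0}(\sqrt{t+1}-\sqrt t)\,E(\varphi-\varphi_t)^2\le\sigma_+^2E\sqrt N. \tag{S5}
$$
This proves the upper bound. For the lower bound, $E(\varphi-\varphi_\tau)^2\ge\sigma_-^2P(\tau<N)$, so $\rho(s^2)\ge E\min(\sigma_-^2,s^2N)$. Integrate.

For sharpness, let the record reveal only whether $N$ has occurred and, at time $N$, an independent fair sign $\varphi$. Then $\sigma_\pm=1$. A constant $N$ gives equality in the lower bound.

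Next let $P(N\ge t)=t^{-\alpha}$ with $\alpha>1/2$. Any $S_t$ is constant on $\{N\ge t\}$, so Cauchy–Schwarz and Theorem 3(i) give
$$\Psi\ge\sum_t\{P(N=t)P(N\ge t)\}^{1/2}\ge\sqrt\alpha\sum_{t\ge2}t^{-\alpha-1/2}.$$
As $\alpha\downarrow1/2$, the right side is asymptotic to $2^{-1/2}/(\alpha-1/2)$, whereas $E\sqrt N\sim2^{-1}/(\alpha-1/2)$. ∎

## S6. Proof of Theorem 4

Put $\gamma=\nabla g(EO)$, $W=\gamma^\top O$ and $\Psi=\Psi(\varphi)$. By Theorem 3(i) and Corollary 1, $0<\Psi<\infty$. Expectations without a subscript are under $P$. Under $P_B$, expectations of nonnegative functions of one child's data change by a factor $1+O(B^{-1/2})$.

### S6.1 Candidate designs

A *candidate* consists of a positive schedule $S$ and bounded $\mathcal F_t$-measurable predictions $m_t$, $t\ge0$. We require that, for some integer $T\ge1$, $S_t=t^{-1/2}$ and $m_t=0$ whenever $t\ge T$.

To run a candidate, draw $\zeta$ uniformly on $(0,1)$ and put $R=\max\{t:S_t\ge\zeta S_1\}$. Scan through $\min(N,R)$. With $G_t=1(R\ge t)S_1/S_t$, both $G_NO$ and
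$$\Upsilon=\sum_{t=1}^{N-1}(G_t-G_{t+1})m_t$$
are observed. Given the record, $G_t$ is a martingale with $G_1=1$ and second moment $S_1/S_t$. Hence
$$Z=G_NW+\Upsilon=W+\sum_{t=1}^{N-1}(G_{t+1}-G_t)(W-m_t)$$
has mean $EW$ and variance $S_1v$, and the mean cost is $c/S_1$, where
$$
v=\frac{\operatorname{Var}W}{S_1}+E\sum_{t=1}^{N-1}\Big(\frac1{S_{t+1}}-\frac1{S_t}\Big)(W-m_t)^2,\qquad c=E\sum_{t\le N}S_t .
$$
Over all predictions, $v$ is minimized by $m_t=E(W\mid\mathcal F_t)$, and summation by parts shows that the minimum is $v(S)$. Theorem 3(i), applied to $S_t1(t\le N)$, thus gives $vc\ge\Psi^2$.

With $1/S_0=0$, define
$$f(\gamma)=\sum_{t=0}^{N-1}\Big(\frac1{S_{t+1}}-\frac1{S_t}\Big)(\gamma^\top O-m_t)^2+\sum_{t\le N}S_t .$$
Then $2\Psi\le v+c\le Ef(\gamma)$.

### S6.2 A countable list suffices

Fix increasing countable algebras that generate the $\mathcal F_t$. List all candidates whose $S_t$ and $m_t$, for $t<T$, are rational-valued simple functions over these algebras. Begin the list with $S_t=t^{-1/2}$ and $m_t=0$, and call its criterion $f_0$. The list does not depend on $P$. We claim that $\inf Ef(\gamma)=2\Psi$ over the list.

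For an integer $k$, take $T=k^2$. For $t<T$, put $S_t=\max(S_t^*,1/k)$ and $m_t=E(W\mid\mathcal F_t)$. This candidate has
$$
Ef(\gamma)\le2\Psi+E\sum_{t\ge T}\sqrt t\,D_t^2+E\sum_{t\le N}\min(k^{-1},t^{-1/2})+\|W\|_\infty^2E(\sqrt N-k)_+ .
$$
By (C2), (S5) and dominated convergence, the last three terms vanish as $k\to\infty$.

For fixed $k$, approximate the finitely many functions $S_t$ and $m_t$, $t<T$, boundedly in probability by the permitted simple functions. Keep $S_t\ge1/k$, and restore monotonicity by taking running minima. Bounded convergence proves the claim.

### S6.3 The pilot study

Let $\mathcal C_B$ consist of those among the first $\lfloor\log B\rfloor$ candidates for which $T$, $S_1$, $1/S_1$ and all $\|m_t\|_\infty$ are at most $\log B$. Every listed candidate eventually belongs to $\mathcal C_B$. Below, $\ell_B$ denotes a constant multiple of a fixed power of $\log B$.

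Scan $\lceil\sqrt B\rceil$ children under the first candidate. This costs $O_P(\sqrt B)$. Abandon the study if the cost reaches $B/2$, an event whose probability tends to zero. For an $\mathcal F_N$-measurable $F$, let $\hat EF$ be the pilot average of $\sqrt N1(N\le R)F$.

For bounded $F$, (C2) gives $\hat EF-EF=O_P(\|F\|_\infty B^{-1/4})$. In particular, $\hat\gamma=\nabla g(\hat EO)$ satisfies $\hat\gamma-\gamma=O_P(B^{-1/4})$.

The coefficients of the quadratic polynomial $f_0$ are bounded by a multiple of $\sqrt N$. The weak law for uniformly integrable variables gives $\hat Ef_0(\hat\gamma)\to Ef_0(\gamma)$ in probability. For candidates in $\mathcal C_B$, the difference $f-f_0$ is a quadratic polynomial with coefficients bounded by $\ell_B$. Chebyshev's inequality and a union bound now give
$$\max_{\mathcal C_B}|\hat Ef(\hat\gamma)-Ef(\gamma)|\to0\quad\text{in probability}.$$

Select the candidate that minimizes $\hat Ef(\hat\gamma)$. It has $v+c\to2\Psi$ and $vc\ge\Psi^2$. Hence both $v$ and $c$ tend to $\Psi$ in probability.

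### S6.4 The main study

Run the selected candidate on new children until the budget is exhausted, and discard an interrupted child. With $n$ completed children, set
$$\hat\theta_B=g\Big(\frac1n\sum_iG_{i,N_i}O_i\Big)+\frac1n\sum_i\Upsilon_i .$$
Use arbitrary values wherever an estimate is undefined. Condition on the pilot, and put $n^*=BS_1/c$.

One child's cost $C$ satisfies $E\{C1(C>y)\}\le3E\{\sqrt N1(N>y)\}/S_1$ for integers $y\ge T$. Hence $(n^*/B)E\{C1(C>\eta B)\}\to0$ for every $\eta>0$. The weak law for nonnegative triangular arrays gives $n/n^*\to1$ in probability.

Next,
$$|Z-EW|/S_1\le\ell_B+\|W\|_\infty\sqrt N\,1(T\le N\le R).$$
For $N\ge T$, the conditional probability of $N\le R$ is $N^{-1/2}/S_1$. For each $\eta>0$ there is therefore an $\eta'>0$ such that, for large $B$,
$$
\frac1{S_1}E\big[(Z-EW)^2\,1\{|Z-EW|>\eta S_1\sqrt B\}\big]\le4\|W\|_\infty^2E\{\sqrt N1(N\ge\eta'B)\}\to0 .
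$$
This is Lindeberg's condition, and it carries over to $P_B$. The mean of $\lfloor n^*\rfloor$ copies of $Z$ is thus asymptotically normal about $E_{P_B}W$, with variance asymptotic to $S_1v/n^*=vc/B$. Kolmogorov's maximal inequality allows $\lfloor n^*\rfloor$ to be replaced by $n$.

Finally, $E\|G_NO\|^2/n^*\le\ell_B/B$. The Taylor remainder of $g$ is therefore $O_P(\ell_B/B)$, which is negligible. Since $vc\to\Psi^2$, the theorem follows. ∎

## S7. Proof of Theorem 5

Write $\omega=\omega(B)$.

*Lower bound.* Take a pair satisfying (1). Let $\bar P=(P+P')/2$, $s=1/7$ and $P_\pm=\bar P\pm s(P'-P)/2$. By convexity these laws belong to the model, with parameters that differ by $s(\theta'-\theta)$. Both are at least $(1-s)\bar P$. On $\mathcal F_\tau$,
$$
\mathrm{KL}(P_+,P_-)\le\chi^2(P_+,P_-)\le\frac{4s^2}{1-s}H_\tau^2(P,P')\le\frac{8s^2}{(1-s)^2}\frac{E_+\tau}{B}.
$$
By Lemma S1, the divergence of the observed data is at most $2/9$, so their total variation distance is at most $1/3$. An error radius below $s(\theta'-\theta)/2$, with coverage $3/4$ under both laws, would require distance at least $1/2$. Hence $\mathcal R(B)\ge\omega/14$.

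*Upper bound.* There are finitely many stopping times. Each constraint in (1) is convex in $(P,P')$ and holds strictly when $P=P'$. Lagrange duality under Slater's condition (Luenberger, 1969, Section 8.3) gives $\lambda_\tau\ge0$ such that, for all pairs of elements of $\mathcal K$,
$$
\theta'-\theta\le\omega+\sum_\tau\lambda_\tau\{BH_\tau^2(P,P')-E_P\tau-E_{P'}\tau\}. \tag{S6}
$$
If $\lambda=\sum_\tau\lambda_\tau$ is zero, any parameter value in the model is an estimate with error at most $\omega$.

Otherwise, select rule $\tau$ with probability $\lambda_\tau/\lambda$ for each child. Record both the rule and the stopped data. The law of this observation is linear in $P$, and its squared Hellinger distance is $H^2=\sum_\tau\lambda_\tau H_\tau^2/\lambda$. Taking the two elements equal in (S6) shows that its mean cost is at most $\bar c=\omega/(2\lambda)$ throughout the model. It also follows from (S6) that
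$$\theta'-\theta\le\omega\{1+BH^2/(2\bar c)\}.$$

Enroll $n=\lfloor B/(8\bar c)\rfloor$ children. If $n=0$, all parameter values lie within $9\omega$ of each other, and we are done. If $n\ge1$, then
$$\theta'-\theta\le\omega(1+8nH^2). \tag{S7}$$
By Markov's inequality, the budget runs out with probability at most $1/8$.

We use Le Cam's testing theorem (Le Cam, 1986, Chapter 16). If two convex sets of laws have $H^2\ge\eta$ for every pair, some test based on $n$ i.i.d. observations has both error probabilities at most $(1-\eta/2)^n$.

Put $d=50\omega$. For integers $j<k$, take such a test $\psi_{jk}$ of $\{\theta\le jd\}$ against $\{\theta\ge kd\}$. If one set is empty, the test selects the other. By (S7), both error probabilities are at most $\exp[-\{50(k-j)-1\}/16]$.

Call $j$ *acceptable* if, for every $m\ge1$, the test $\psi_{j+1,\,j+1+m}$ selects its lower set and $\psi_{j-m,\,j}$ selects its upper set. If $\theta\in[jd,(j+1)d]$, then $j$ fails to be acceptable with probability at most
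$$2\sum_{m\ge1}e^{-(50m-1)/16}<1/8 .$$
Two acceptable indices $j<k$ must be adjacent, since otherwise $\psi_{j+1,k}$ would select both of its sets. Report $(k+1/2)d$ for any acceptable $k$, and zero if there is none or the budget ran out. The error is at most $75\omega$ with probability at least $3/4$. ∎

## S8. Proof of Corollary 2

Let $r=1/(2+\kappa)$. With $b=B$, the quantity $d(U)$ of Section S2 is $\min\{1,(BU)^{-r}\}$. The event $e_B\le d/2$ requires $a_t\le d/2$ for some $1\le t\le Bd^2/4$. Its conditional probability is at most $1/4$, by a union bound. Together with (S2), this gives
$$3d/8\le E(e_B\mid U)\le\sqrt2\,d.$$
Integrating over $U$ and applying Theorem 1 proves the last row.

Now consider a protocol that takes at most $T\le B$ blocks from each child. Let $Y^*=\pm\min_{0\le t\le T}a_t$, with $Y_t=0$ for $t\le T$ and $Y_t=Y^*$ afterward. These two laws satisfy (A2) and cannot be distinguished. The worst-case error is therefore at least
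$$E\min_{0\le t\le T}a_t\ge E(1-U)^T\ge\tfrac12(2T)^{-\alpha}.$$

Suppose also that the expected number of children is at most $\bar n\ge1$. Let $Y^*$ and all $Y_t$, $t\ge1$, equal one random sign that is independent of motion and has mean $\pm\bar n^{-1/2}/2$. The divergence is at most $2/3$, so (S1) gives a worst-case error of order at least $\bar n^{-1/2}$.

For a common scan length $T$, take $\bar n=2B/T$. Minimizing $T^{-\alpha}+(T/B)^{1/2}$ gives the first row.

For scanning to the first artifact-free block or a cap $T$, the mean cost per child is at least $T\,E(1-U)^T$. Wald's identity allows $\bar n$ of order $BT^{\alpha-1}$. Minimizing $T^{-\alpha}+(T^{1-\alpha}/B)^{1/2}$ gives the second row. ∎

## References

Abernethy, J., Chen, Y., Ho, C.-J., and Waggoner, B. (2015). Low-cost learning via active data procurement. *ACM Conference on Economics and Computation*.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

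Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability* **32**.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* **19**.

Dosenbach, N. U. F., et al. (2017). Real-time motion analytics during brain MRI improve data quality and reduce costs. *NeuroImage* **161**.

Gilbert, P. B., Yu, X., and Rotnitzky, A. (2014). Optimal auxiliary-covariate-based two-phase sampling design for semiparametric efficient estimation of a mean or mean difference, with application to clinical trials. *Statistics in Medicine* **33**.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**.

Hansen, M. H. and Hurwitz, W. N. (1946). The problem of non-response in sample surveys. *Journal of the American Statistical Association* **41**.

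Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Annals of Statistics* **37**.

Kahalé, N. (2020). Randomized dimension reduction for Monte Carlo simulations. *Management Science* **66**.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Luenberger, D. G. (1969). *Optimization by Vector Space Methods*. Wiley.

Mejia, A., et al. (2026). Excessive data censoring in fMRI undermines individual precision and weakens brain-behavior associations. arXiv:2603.07380.

Nebel, M. B., et al. (2022). Accounting for motion in resting-state fMRI: What part of the spectrum are we characterizing in autism spectrum disorder? *NeuroImage* **257**.

Neyman, J. (1938). Contribution to the theory of sampling human populations. *Journal of the American Statistical Association* **33**.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

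Ran, J., Shultz, S., Risk, B. B., and Benkeser, D. (2024). Nonparametric motion control in functional connectivity studies in children with autism spectrum disorder. arXiv:2406.13111.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* **63**.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. *Journal of the American Statistical Association* **90**.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, Z., Nabi, R., and Risk, B. B. (2026). Causal inference for preprocessed outcomes with an application to functional connectivity. arXiv:2602.02240.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* **2**.
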